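# Hybrid Local and Centralized Training of Non-Convex Models: The Dimension-Free Latency up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*—In hybrid federated learning (FL), privacy-sensitive devices train locally, while other devices offload raw samples to the server. We determine how many rounds and offloaded samples any such scheme needs to find an $\varepsilon$-stationary point of a non-convex population loss, with a guarantee independent of the model dimension. The loss is mean-square $L$-smooth with initial gap $\Delta$, each device holds $m$ independent samples, and offloaded samples are drawn at random. In each round the server receives the population average of the local results, up to a small adversarial error, and the individual message of one device. Local training, message length and centralized training are unrestricted. With $T=L\Delta/\varepsilon^2$, we prove that $R\ge1$ rounds and $s$ offloaded samples suffice if and only if $R(Rm+s)\gtrsim T^2$, up to factors polylogarithmic in $T$ and the inverse aggregation error. A scheme that uses each offloaded sample in a single step attains this bound. The minimum latency follows in closed form. The lower bound is information-theoretic, and its hard instance has exponentially large dimension.**

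***Index Terms*—Federated learning, hybrid local and centralized training, round complexity, sample reuse, lower bounds.**

## I. Introduction

Federated learning (FL) keeps data on the client-devices (CDs) and pays for this with many communication rounds. Huang et al. [1] observed that some CDs have no privacy concern and can offload raw data to the server. For one training rule and strongly convex losses, they derived a convergence bound and minimized the latency that this bound predicts.

Such an analysis leaves open how fast hybrid training can be under the best training rule. There is reason to expect a large gain, since the server can keep an offloaded sample and train on it in every later round. For smooth strongly convex problems, this reuse provably helps: $s$ stored samples divide the number of rounds by about $\sqrt s$ [6]. If the same held for non-convex losses, $R$ rounds would do the work of $R\sqrt s$ gradient steps.

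We show that in high dimension they do the work of only $\sqrt{R(Rm+s)}$ steps, where $m$ is the size of a local dataset. A proof has to overcome two difficulties.

- *Offloading reveals a whole function.* Lower bounds in non-convex optimization usually hide directions from an algorithm that evaluates gradients one at a time. A server that owns a sample can inspect its loss everywhere at once.
- *Rounds may refresh old samples.* Aggregated feedback could correct the server's overfitting, as it does in the convex case. Moreover, each round involves an unlimited number of CDs, each running an arbitrary program.

Our contributions are as follows.

- *A converse for all hybrid schemes.* In the model of Section III, every scheme with a dimension-free guarantee for mean-square smooth losses needs $R(Rm+s)\ge T^2/\mathrm{polylog}$. If every sample loss is smooth, it still needs $Rm+s\ge T/\mathrm{polylog}$.
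- *The minimum latency.* A standard variance-reduced method matches the first bound. Up to logarithmic factors, offloading reduces the worst-case latency exactly when sending $m$ raw samples takes less time than one round.
- *A tool for unrestricted local training.* We give a martingale argument that limits what an aggregate reveals, whatever the local computation and the message length.

Section II reviews related work. Section III gives the model and the main results, and Section IV proves the converse. Section V compares training schemes, and Section VI concludes.

## II. Related Studies

- *Hybrid FL and data at the server.* Hybrid architectures appear in [1], [2], [3]. For convex losses, stored data can precondition federated training [4], [5]. The closest result is that of Jin et al. [6]. For smooth strongly convex finite sums with condition number $\kappa_0$, they use $\tilde O(R)$ full gradients and $\tilde O(\kappa_0/R^2)$ stored samples. We show that this square-root saving has no dimension-free counterpart in our non-convex model.

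- *Non-convex upper and lower bounds.* Our achievable scheme is SARAH/SPIDER [7], [8]. Running its inner loop on one CD is also known [9], and we claim no novelty for it. The lower bounds of [9], [10], [11], [12] charge for oracle calls. So does [13], which permits repeated calls on a sample. They do not limit a server or CD with free access to its data. Our step of making informative samples rare follows [11]; see also [14].

- *Aggregated access.* Our rounds are vector-valued statistical queries [15]. The need for interaction in private learning was studied for oracle-based methods in [16] and for one-round protocols in [17]. We treat many rounds, combined with raw samples.

- *Adaptive data analysis.* Accurate estimates carry fingerprints of the samples behind them [18], and an adaptive analyst can use these to eliminate samples one by one [19], [20]. We borrow this idea, and the Gaussian posterior form of fingerprinting described in [21]. Livni [22] transferred such attacks to gradient descent, assuming post-hoc generalization and first-order access to the samples. Here the attack is built into a fixed loss, and the server sees each sample loss in full.

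## III. System Model and Problem Formulation

### A. Learning Task

A known loss $f(\mathbf x,z)$ and an unknown distribution $P$ define $F(\mathbf x)=\mathbb E_{z\sim P}f(\mathbf x,z)$, with $\nabla F=\mathbb E\nabla f$. The model $\mathbf x$ lies in a Euclidean space of any finite dimension. The goal is to find $\hat{\mathbf x}$ with $\|\nabla F(\hat{\mathbf x})\|\le\varepsilon$. We write $T=L\Delta/\varepsilon^2$ and assume $T\ge2$.

*Assumption 1:* $\mathbb E\|\nabla f(\mathbf x,z)-\nabla f(\mathbf x',z)\|^2\le L^2\|\mathbf x-\mathbf x'\|^2$ for all $\mathbf x,\mathbf x'$.

*Assumption 2:* $F(0)-\inf F\le\Delta$.

*Assumption 3:* $\mathbb E\|\nabla f(0,z)\|^2\le(T\varepsilon)^2$.

Assumption 3 only serves to set a clipping level in the achievable scheme.

### B. Stages of a Round

There is an unlimited population of privacy-sensitive CDs, each holding $m\ge1$ independent samples from $P$. A scheme runs $R\ge1$ rounds, each with three stages.

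*Stage I (local training and aggregation).* The server broadcasts a measurable rule $q$ that maps a local dataset into the unit ball of a Euclidean space of any dimension. It receives a vector within distance $\eta\in(0,1]$ of $\mathbb E\,q(z_1,\dots,z_m)$. The error is chosen by an adversary who knows $P$ and the past, but not the samples still to be drawn.

*Stage II (individual reply).* The server may address one fresh CD, which returns an arbitrary message.

*Stage III (offloading and centralized training).* The privacy-insensitive CDs offload any number of fresh samples from $P$. The server may compute anything from all that it has received.

Offloading may also precede the first round, and its schedule may be adaptive. At most $s$ samples are offloaded in total. A scheme *succeeds* if it reaches the goal with probability at least $3/4$, in every dimension, for every admissible $(f,P)$ and every adversary.

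Stage I covers any number of local epochs and any local state, since that state depends only on the local data, local coins and earlier broadcasts. Some aggregation error is essential, because otherwise one round could deliver an arbitrarily fine histogram of $P$.

### C. Problem Formulation

Let $\xi>0$ be the duration of a round without offloading, and let $\upsilon>0$ be the time to offload one sample over the shared uplink. Centralized training is free. The minimum-latency problem is

$$\text{(ML):}\qquad \min\ \xi R+\upsilon s\quad\text{over all successful schemes.}$$

### D. Main Results

Let $N=\lceil T/\eta\rceil$. Logarithms written $\log$ are to base 2.

**Theorem 1:** There is an absolute constant $C$ such that the following hold.

(a) Suppose that $\sqrt{R(Rm+s)}\le T/(C\log^CN)$. Then for every scheme there are an instance satisfying Assumptions 1–3 and an adversary for which $\|\nabla F(\hat{\mathbf x})\|>\varepsilon$ with probability at least $3/4$.

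(b) If $Rm+s\le T/(C\log^CN)$, the same holds with an instance in which every $f(\cdot,z)$ is $L$-smooth.

*Proof:* See Section IV. ■

**Theorem 2:** If $\eta\le10^{-4}T^{-2}$ and $\sqrt{R(Rm+s)}\ge111\,T$, there is a successful scheme. It uses each offloaded sample in one step only, and the privacy-sensitive CDs send only gradients and models.

*Proof:* See Appendix D. ■

**Corollary 1:** Let $\eta\le10^{-4}T^{-2}$. Up to a factor polylogarithmic in $T/\eta$, the value of Problem (ML) is

$$\xi+T\cdot\min\left\{\xi/\sqrt m,\ \sqrt{\xi\upsilon}\right\}. \tag{1}$$

*Proof:* Put $T'=T/(C\log^CN)$. By Theorem 1, a successful scheme has $R^2m\ge T'^2/2$ or $Rs\ge T'^2/2$. Its latency is accordingly at least $\xi T'/\sqrt{2m}$ or $\sqrt{2\xi\upsilon}\,T'$. It is also at least $\xi$.

For the upper bound, apply Theorem 2. If $\upsilon m\ge\xi$, take $s=0$ and $R=\lceil111T/\sqrt m\rceil$. Otherwise take $R=\lceil111T\sqrt{\upsilon/\xi}\rceil$ and $s=\lceil111T\sqrt{\xi/\upsilon}\rceil$. ■

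## IV. Layered Construction for Theorem 1

### A. Layered Structure

The hard instance is built on a tree with a hidden direction at each node. The bottom layer turns one direction into discrete labels correlated with it. The middle layer joins the nodes, so that a stationary point must exhibit a correct path to a leaf. The top layer shows that each step along such a path costs a sample, except for a few steps per round.

Throughout, $N$ exceeds a sufficiently large absolute constant, and the tree has depth $k\le N-3$. We set

$$\delta=N^{-4},\quad\beta=N^{-4},\quad\tau=N^{-11},\quad d=N^{28},\quad H=\lceil\log(1000\sqrt d)\rceil .$$

Thus $H=\Theta(\log N)$. We write $\mathrm{poly}(H)$ for a quantity bounded by an absolute power of $H$. The symbols $c$ and $O(\cdot)$ involve only absolute constants.

Let $\psi(t)=\exp(-1/(4-t^2))$ for $|t|<2$, and $\psi(t)=0$ elsewhere. Define a smooth curve $\phi$ of nonnegative unit vectors in $\ell^2(\mathbb Z)$ by

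$$\phi_i(t)=\psi(t-i)\Big/\Big(\sum_{i'\in\mathbb Z}\psi(t-i')^2\Big)^{1/2}.$$

Its derivatives are bounded, and $\phi_i(t)=0$ unless $|t-i|<2$. Finally, let $U=\{u\in2^{-H}\mathbb Z^d:\|u\|\le7\}$.

### B. Bottom Layer: One Hidden Direction

**Lemma 1:** There are a Euclidean space $\mathcal W$, whose vectors $w$ have a distinguished block $y\in\mathbb R^U$, a number $\Lambda=\mathrm{poly}(H)$, and functions $W_v\ge0$ on $\mathcal W$, indexed by $v\in\mathbb R^d$ with $\|v\|\le2$, with the following properties.

(a) $W_v$ vanishes for $\|w\|\ge\Lambda$. Its values, its gradient and the Lipschitz constant of its gradient are bounded by $\Lambda$.

(b) For each $w$ there is $u$ with $\|u\|\le5$ such that, for all $v,v'$,

$$|W_v(w)-W_{v'}(w)|+\|\nabla W_v(w)-\nabla W_{v'}(w)\|\le\Lambda\big(\|v-v'\|+2^H|\langle v-v',u\rangle|\big).$$

(c) Suppose that $\|v\|\ge1/2$ and $\|w-\nabla W_v(w)\|\le H^{-3}$. Then $y$ is within $H^{-2}$ of a nonnegative unit vector $\hat y$ supported on $\{u\in U:\langle v,u\rangle\ge1/40\}$.

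*Proof:* See Appendix A. ■

We use this function at every amplitude $\rho$. Let $\Pi_v(\rho,w)=\rho^2W_v(w/\rho)$ if $\rho>0$ and $\|v\|\le2$, and let $\Pi_v(\rho,w)=0$ otherwise. In the first case,

$$\nabla\Pi_v=\rho\,\Gamma_v(w/\rho),\qquad \Gamma_v(w)=\big(2W_v(w)-\langle w,\nabla W_v(w)\rangle,\ \nabla W_v(w)\big).$$

The map $\Gamma_v$ is bounded and Lipschitz with constants $\mathrm{poly}(H)$, and it is supported in the ball of radius $\Lambda$. Hence, for some $K=\mathrm{poly}(H)$ with $K\ge\max\{\Lambda,H\}$,

$$0\le\Pi_v\le K\rho_+^2,\qquad\|\nabla\Pi_v\|\le K\rho_+,\qquad\nabla\Pi_v\text{ is }K\text{-Lipschitz}. \tag{2}$$

We set $\alpha=1/(KH^4)$, $\mu=\alpha/12$ and $\varepsilon_0=\alpha/30$.

### C. Middle Layer: The Loss Function

*Tree.* Each node of depth less than $k$ has one child for each label

$$(u,t,i)\in U\times\big(\tau\mathbb Z\cap[1/50,11]\big)\times\{1,\dots,M\},$$

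where $M$ is chosen below.

*Tables.* A table assigns a vector $v(\omega)\in\mathbb R^d$ to each node $\omega$. The *error* of an edge with label $(u,t,i)$ leaving $\omega$ is $|\langle v(\omega),u\rangle-t|$. A table *sees* a node if all edges on the path to that node have error at most $N\tau$.

The hidden table $\Theta$ has independent entries $\theta(\omega)\sim\mathcal N(0,I/d)$. A *noisy table* has entries $\theta(\omega)+\delta\zeta(\omega)$, with fresh independent $\zeta(\omega)\sim\mathcal N(0,I/d)$. A node is *valid* if all edges on the path to it have error at most $2N\tau$ in $\Theta$.

A node is *typical* if $|\|\theta(\omega)\|-1|\le1/N$. By Chebyshev's inequality, this fails with probability at most $2N^2/d$. We call $\Theta$ *regular* if the root is typical and at least half of every group of $M$ siblings sharing $(u,t)$ are typical. One group fails with probability at most $e^{-M/8}$, and the number of groups is polynomial in $M$. We fix $M$ so large that $\Theta$ is regular with probability at least $15/16$.

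*Weights.* Fix a table and a node $\omega$ of depth $j$. Let $\operatorname{dev}(\omega)$ be the largest of the following numbers:

- the edge errors on the path to $\omega$, divided by $\tau$;
- the values $2N\,|\|v(\omega')\|-1|$ at the nodes $\omega'$ of that path, including both ends.

Set

$$a_\omega=\min\{1,(j+3-\operatorname{dev}(\omega))_+\}.$$

If $a_\omega>0$, then the table sees $\omega$ and $1/2<\|v(\omega)\|<3/2$.

*Loss.* The model $\mathbf x=(\mathbf r,\mathbf w)$ has a scalar $r_\omega$ for each node other than the root, and a vector $w_\omega\in\mathcal W$ for each internal node. Put $\rho_\omega=a_\omega r_\omega$, with $\rho_{\rm root}=a_{\rm root}$. Let $\lambda_j$ be the Euclidean norm of the positive part of $\rho$ at depth $j$, and let $\rho_{{\rm ch}(\omega)}$ be the restriction of $\rho$ to the children of $\omega$. Define a linear map $B_\omega$ of norm at most one by

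$$(B_\omega y)_{(u,t,i)}=y_u\,\phi_{t/\tau}\big(\langle v(\omega),u\rangle/\tau\big)/\sqrt M .$$

The loss of the table is

$$\begin{aligned}g(\mathbf x)={}&\tfrac12\|\mathbf w\|^2+\tfrac\mu2\|\mathbf r\|^2+4K\sum_{j=1}^k(\lambda_j-1)_+^2\\&-\sum_{\omega\text{ internal}}\Big[\Pi_{v(\omega)}(\rho_\omega,w_\omega)+K(\rho_\omega)_+^2+\alpha\langle B_\omega y_\omega,\rho_{{\rm ch}(\omega)}\rangle\Big].\end{aligned} \tag{3}$$

Unseen nodes and their children have weight zero. Therefore $g$ depends only on the entries that the table sees.

*Samples.* Fix $p\in(0,1]$. With probability $p$, a sample $z$ consists of the seen entries of a fresh noisy table, and $f_0(\cdot,z)=g/p$. Otherwise $z$ is blank and $f_0(\cdot,z)=0$. The population loss is $F_0=\mathbb E[g\mid\Theta]$. We write $g^\circ$ for the loss (3) of the table $\Theta$ itself.

**Lemma 2:** (a) For every table, $g$ is $13K$-smooth, $\|\nabla g(0)\|\le K$, $g(0)\le0$ and $g\ge-6Kk$.

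(b) For every $\Theta$ and $\mathbf x$, $\ \|\nabla F_0(\mathbf x)-\nabla g^\circ(\mathbf x)\|\le N^{-2}(1+\|\mathbf x\|)$.

*Proof:* See Appendix B. ■

**Lemma 3:** If $\Theta$ is regular and $\|\nabla F_0(\mathbf x)\|\le\varepsilon_0$, then

$$\|\mathbf x\|\le N\qquad\text{and}\qquad\sum_{\omega\text{ a valid leaf}}r_\omega^2\ge\tfrac14. \tag{4}$$

*Proof:* See Appendix C. ■

### D. Top Layer: What Rounds and Samples Reveal

We give the server the whole dataset of each CD addressed in Stage II. It then reads an independent stream of at most $n_0=Rm+s$ samples. Put

$$\bar m=\lceil6pm+4\log N\rceil,\qquad k=\lceil16pn_0\rceil+(R+1)(\bar m+1). \tag{5}$$

In this subsection we fix which samples of the stream are blank, and assume that at most $16pn_0$ are not.

After $n$ samples, the *excess* of a node is its depth minus the number of received tables that do not see it. The root has excess zero. Along an edge the excess rises by at most one, and it rises only if every received table that sees the parent also sees the child.

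For an integer $\kappa\ge0$ or $\kappa=\infty$, let $\mathcal E_{n,\kappa}$ be the set of nodes whose whole path from the root has excess less than $\kappa$. Define the disclosure

$$\mathcal D_{n,\kappa}=\big(\text{the first }n\text{ samples};\ \ \theta(\omega)\text{ for all valid }\omega\in\mathcal E_{n,\kappa}\big).$$

It determines $\mathcal D_{n',\kappa'}$ whenever $n'\le n$ and $\kappa'\le\kappa$. Below, $Z$ denotes the seen entries of a fixed number, at most $\bar m$, of further noisy tables. This number may be zero.

The pair $(\mathcal D_{n,\kappa},Z)$ can be generated by visiting the nodes in order of depth. Which variables are disclosed at a node is determined by the values disclosed at its ancestors, and the variables of different nodes are independent. This gives the following posterior.

**(P)** *Given $(\mathcal D_{n,\kappa},Z)$, the vectors $\theta(\omega)$ are independent. If $\theta(\omega)$ is undisclosed and $\ell$ tables see $\omega$, with entries $v_1,\dots,v_\ell$, then it is Gaussian with mean $\sum_iv_i/(\ell+\delta^2)$ and covariance at most $I/d$.*

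**Lemma 4:** If $\omega\notin\mathcal E_{n,\kappa+\bar m+1}$, then $\Pr(\omega\text{ is valid}\mid\mathcal D_{n,\kappa},Z)\le\beta$.

*Proof:* The path to $\omega$ has $\bar m+1$ edges on which the excess rises from a value at least $\kappa$. Each table of $Z$ loses sight of the path on at most one edge. So on one of these edges no table at all loses sight of the path. Let it leave the node $\omega'$ and carry the label $(u,t,i)$. This edge is determined by $(\mathcal D_{n,\kappa},Z)$, and $\theta(\omega')$ is undisclosed.

The $\ell\le k$ tables that see $\omega'$ all satisfy $\langle v(\omega'),u\rangle\le t+N\tau$. By (P), $\langle\theta(\omega'),u\rangle$ has variance at most $49/d$ and mean at most

$$t+N\tau-\frac{t\delta^2}{\ell+\delta^2}\ \le\ t+N\tau-\frac{N^{-9}}{50}\ \le\ t-3N\tau .$$

Validity requires $\langle\theta(\omega'),u\rangle\ge t-2N\tau$. By Chebyshev's inequality, this has probability at most $49/(dN^2\tau^2)\le\beta$. ■

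The next lemma handles arbitrary local training. It shows that one aggregate can be answered by raising $\kappa$ by $\bar m+1$.

**Lemma 5:** Let the rule $q$ be determined by $\mathcal D_{n,\kappa}$, and let $Q$ be its exact population mean. With $\kappa'=\kappa+\bar m+1$,

$$\mathbb E\Big[\big\|Q-\mathbb E[Q\mid\mathcal D_{n,\kappa'}]\big\|^2\ \Big|\ \mathcal D_{n,\kappa}\Big]\le16\beta .$$

*Proof:* The mean $Q$ is a mixture over the patterns of blank samples in a local dataset. By the Chernoff bound, the patterns with more than $\bar m$ tables have total probability at most $2^{-\bar m}\le\beta$. They contribute at most $2\beta$ to the $L^2$ norm in question. It therefore suffices to bound this norm by $2\sqrt\beta$ for each other pattern.

Fix such a pattern, so that $q=q(Z)$. Let $X_\omega$ consist of $\theta(\omega)$ and the noise vectors at $\omega$ of the tables behind $Z$. By (P), the $X_\omega$ are independent given any disclosure $\mathcal D_{n,\cdot}$.

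*Step 1 (invalid nodes).* Condition on $\mathcal D_{n,\infty}$, and order the nodes by depth. Let $J_\omega$ be the Doob martingale differences of $q(Z)$ with respect to the $X_\omega$. Whether some table of $Z$ sees $\omega$ is decided at earlier nodes. If none does, then $q(Z)$ does not depend on $X_\omega$, and $J_\omega=0$.

The Doob differences of $Q$ with respect to the $\theta(\omega)$ are $\mathbb E[J_\omega\mid\Theta]$. They vanish at valid nodes, where $\theta(\omega)$ is fixed by the conditioning.

The path to an invalid node has an edge of error above $2N\tau$ in $\Theta$. A noisy table sees the node only if its noise changes that error by more than $N\tau$. Given $\Theta$, this happens for some table of $Z$ with probability at most $49\bar m\delta^2/(dN^2\tau^2)\le\beta$. The Cauchy–Schwarz inequality and orthogonality give

$$\mathbb E\big\|Q-\mathbb E[Q\mid\mathcal D_{n,\infty}]\big\|^2\le\beta\sum_\omega\mathbb E\|J_\omega\|^2\le\beta. \tag{6}$$

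*Step 2 (valid nodes of large excess).* Now condition on $\mathcal D_{n,\kappa}$, which fixes $\mathcal E=\mathcal E_{n,\kappa'}$. Let

$$Y=\mathbb E[Q\mid\mathcal D_{n,\infty}]-\mathbb E[Q\mid\mathcal D_{n,\kappa'}].$$

List the nodes of $\mathcal E$ first and the other nodes afterwards, each group by depth. Ancestors still precede descendants. Let $Y_\omega$ be the Doob differences of $Y$ with respect to the $\theta(\omega)$ in this order.

The first term of $Y$ depends only on the entries of $\Theta$ at valid nodes. Integrating out all entries outside $\mathcal E$ therefore leaves a function of $\mathcal D_{n,\kappa'}$. By the tower property, this function is the second term of $Y$. Hence $Y=\sum_{\omega\notin\mathcal E}Y_\omega$. Also $Y_\omega=0$ whenever $\omega$ is invalid, so Lemma 4 and the Cauchy–Schwarz inequality yield

$$\mathbb E\big\|\mathbb E[Y_\omega\mid Z]\big\|^2\le\beta\,\mathbb E\|Y_\omega\|^2\qquad(\omega\notin\mathcal E). \tag{7}$$

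We claim that the variables $\mathbb E[Y_\omega\mid Z]$ are orthogonal. The entries of $Z$ after $\omega$ are functions of its entries $Z_{\le\omega}$ up to $\omega$ and of the later, independent $X_{\omega'}$. Thus $\mathbb E[Y_\omega\mid Z]=\mathbb E[Y_\omega\mid Z_{\le\omega}]$. Since $Y_\omega$ has mean zero given the earlier $X_{\omega'}$, it has mean zero given $Z_{<\omega}$. These variables are therefore martingale differences, which proves the claim.

Summing (7) gives $\|\mathbb E[Y\mid Z]\|_{L^2}\le\sqrt\beta\,\|Y\|_{L^2}$. As $Y$ is an orthogonal projection of $Q$ and $\|q\|\le1$,

$$\|Y\|_{L^2}^2=\mathbb E\langle Q,Y\rangle=\mathbb E\langle q(Z),Y\rangle=\mathbb E\big\langle q(Z),\mathbb E[Y\mid Z]\big\rangle\le\sqrt\beta\,\|Y\|_{L^2}.$$

So $\|Y\|_{L^2}\le\sqrt\beta$. Together with (6), this gives the required bound $2\sqrt\beta$. ■

### E. Proof of Theorem 1

Take $p=R/n_0$ for part (a) and $p=1$ for part (b). In both cases $R\le pn_0$, so (5) gives $k=O(pn_0\log N)$. In both cases the hypothesis reads

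$$\sqrt p\,n_0\le T/(C\log^CN). \tag{8}$$

For large $C$, this implies that $N$ is large and that $k\le N-3$.

*The scheme fails.* Draw $\Theta$ at random and fix the coins of the scheme. Put $\kappa_i=i(\bar m+1)$. Consider an ideal run in which the aggregate of round $i$ is $\mathbb E[Q\mid\mathcal D_{n,\kappa_i}]$, where $n$ samples have been read so far.

By induction, $\mathcal D_{n,\kappa_{i-1}}$ determines whether round $i$ starts after exactly $n$ samples, and if so it determines the rule $q$. The output is a function of $\mathcal D_{n_0,\kappa_R}$. The adversary returns the ideal answer when it is within $\eta$ of $Q$, and returns $Q$ otherwise. It uses no future samples.

There are four exceptional events.

1. The stream contains more than $16pn_0$ tables. This has probability at most $1/16$. We exclude it in items 3 and 4.
2. The table $\Theta$ is not regular. This has probability at most $1/16$.
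3. Some ideal answer is farther than $\eta$ from $Q$. By Lemma 5, this has probability at most $16R\beta/\eta^2\le16/N$.
4. The ideal output satisfies (4). By (5), every leaf has excess at least $\kappa_R+\bar m+1$. By Lemma 4, each leaf is valid with probability at most $\beta$, given $\mathcal D_{n_0,\kappa_R}$. By Markov's inequality, (4) has probability at most $4N^2\beta$.

These probabilities sum to at most $1/4$. Outside the four events, the real and ideal runs agree, and Lemma 3 gives $\|\nabla F_0(\hat{\mathbf x})\|>\varepsilon_0$. Averaging over the coins, some fixed $\Theta$ makes the scheme fail with probability at least $3/4$.

*Scaling.* Put $L_0=13K/\sqrt p$ and $\Delta_0=6Kk$. By Lemma 2(a), for every $\Theta$ the loss $f_0$ is mean-square $L_0$-smooth, the initial gap is at most $\Delta_0$, and $\mathbb E\|\nabla f_0(0,z)\|^2\le L_0^2$. For $p=1$, each sample loss is $L_0$-smooth. Define

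$$f(\mathbf x,z)=\frac{\varepsilon^2L_0}{\varepsilon_0^2L}\,f_0\Big(\frac{\varepsilon_0L}{\varepsilon L_0}\mathbf x,\ z\Big).$$

This changes the smoothness constant to $L$ and the gradient threshold to $\varepsilon$. Assumptions 2 and 3 hold as soon as

$$T\ge L_0\Delta_0/\varepsilon_0^2 .$$

The right side is at most $\mathrm{poly}(H)\sqrt p\,n_0$, so this follows from (8) for large $C$. ■

## V. Comparison of Training Schemes

The following statements concern dimension-free guarantees in the model of Section III, with $\eta\le10^{-4}T^{-2}$. Polylogarithmic factors are omitted.

- *Local training only.* The optimal number of rounds is $1+T/\sqrt m$. Additional local epochs and longer messages cannot lower it.
- *Offloading with reuse.* Let $m=1$ and $R=\sqrt T$. A reuse law $R\sqrt s\approx T$ would call for $T$ offloaded samples. By Theorem 1(a), $T^{3/2}$ are necessary.
- *Offloading a fresh mini-batch in each round.* This is the pattern adopted in [1], and with a variance-reduced update it is optimal. If $\upsilon m<\xi\le\upsilon T^2$, a mini-batch of about $\xi/\upsilon$ samples attains (1). Offloading then takes about half of the total time.
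- *Individually smooth losses.* For $m=1$, Theorem 1(b) shows that a scheme needs $T$ rounds or $T$ offloaded samples. A much smaller dataset at the server saves no rounds in the worst case.

## VI. Conclusion

We have determined, up to logarithmic factors, the dimension-free latency of hybrid local and centralized training for mean-square smooth non-convex losses. Rounds, local data and offloaded data combine through the single quantity $R(Rm+s)$.

The result has three limits. The hard instance has exponentially large dimension, so reuse may still help at moderate dimension. The aggregation error is adversarial, and offloaded samples and addressed CDs are random rather than selected by their content. Finally, for individually smooth losses a gap remains between the necessary condition $Rm+s\gtrsim T$ and the sufficient condition $R(Rm+s)\gtrsim T^2$.

## Appendix A: Proof of Lemma 1

The function $W_v$ forms a narrow valley along a surface. Each unit of progress along the valley doubles the resolution at which a point $u$ is encoded.

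### 1) A feature map

Since $\psi$ is strictly log-concave on $(-2,2)$, the function $\ln(\phi_{i+1}/\phi_i)$ has positive derivative on $(i-1,i+2)$. Hence $\phi$ is injective and $\phi'\ne0$. Integer shifts of $t$ permute the coordinates of $\phi$, and $\phi(t)\perp\phi(t')$ for $|t-t'|\ge4$. Compactness then gives $\|\phi'\|\ge c$ and $0\le\langle\phi(t),\phi(t')\rangle\le e^{-c(t-t')^2}$.

For $z\in\mathbb R^d$, let $\Phi(z)=\bigotimes_i\phi(z_i)\in\ell^2(\mathbb Z^d)$. This is a nonnegative unit vector, supported within distance $2\sqrt d$ of $z$. Since $\phi\perp\phi'$,

$$\langle\Phi(z),\Phi(z')\rangle\le e^{-c\|z-z'\|^2},\qquad\|D\Phi(z)e\|^2=\sum_i\|\phi'(z_i)\|^2e_i^2\ge c\|e\|^2. \tag{9}$$

The first three derivatives of $\Phi$ are $O(1)$, independently of $d$. To see this, fix a unit vector $e$ and write

$$\langle\Phi(z+te),\Phi(z+t'e)\rangle=\exp\sum_i\ln\langle\phi(z_i+te_i),\phi(z_i+t'e_i)\rangle .$$

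At $t=t'=0$, the exponent and its first derivatives vanish. Its derivatives of order $j\in\{2,\dots,6\}$ are $O(\sum_i|e_i|^j)=O(1)$. Applying $\partial_t^j\partial_{t'}^j$ bounds $\|D^j\Phi[e,\dots,e]\|^2$ for $j\le3$, and polarization bounds the full derivatives.

### 2) The surface

Let $\varsigma$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $\pi/2$ on $[1,\infty)$. Put

$$\chi_l(h)=\sin\varsigma(h-l+1)\cos\varsigma(h-l)\quad(3\le l<H),\qquad\chi_H(h)=\sin\varsigma(h-H+1).$$

Then $\sum_l\chi_l^2$ is nondecreasing, equals $0$ for $h\le2$, and equals $1$ for $h\ge3$. Define

$$\Psi(h,u)=\big(h,\ u,\ (\chi_l(h)\Phi(2^lu))_{3\le l\le H}\big),\qquad(h,u)\in\mathbb R\times\mathbb R^d .$$

Let $\mathcal W$ be the subspace in which each of the blocks indexed by $l$ is supported on $2^HU$. Let $y$ be the block $l=H$, identified with $\mathbb R^U$. The space $\mathcal W$ contains $\Psi(h,u)$ for all $\|u\|\le6$.

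Near a point with first coordinate $h_0$, we use the coordinates $(h,2^{\bar h}u)$ on $|h-h_0|\le1$, where $\bar h$ is the point of $[0,H]$ nearest to $h_0$. Only blocks with $|l-\bar h|\le2$ are active there. In these coordinates, three facts hold.

- The first three derivatives of $\Psi$ are $O(1)$.
- $\|D\Psi e\|\ge c\|e\|$. This follows from (9) and $\Phi\perp D\Phi e$.
- If $\Psi(h,u)$ is within a sufficiently small distance $\epsilon$ of the base point, its coordinates are within $O(\epsilon)$ of those of the base point. For $h_0\le3$, use the first two blocks. For $h_0>3$, use the first block, a block with $\chi_l(h_0)^2\ge1/2$, and (9).

Let $w$ be within a small absolute distance $r_0$ of a point of the surface. By the third fact, all nearest points to $w$ lie in a coordinate ball of radius $O(r_0)$. On that ball, the Hessian of $\frac12\|w-\Psi\|^2$ is

$$S=D\Psi^*D\Psi-\langle w-\Psi,D^2\Psi\rangle\succeq cI .$$

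So the nearest point is unique. By the implicit function theorem, its coordinates have derivative $S^{-1}D\Psi^*$ with respect to $w$, and their first two derivatives are $O(1)$.

We now regard the parameters $h,u$ of the nearest point, and the normal vector $\nu=w-\Psi(h,u)$, as functions of $w$. We have $\nabla\|\nu\|^2=2\nu$, and $h,u$ have zero derivative along $\nu$. For a coordinate direction $e$, define its *lift*

$$\tilde e=D\Psi(D\Psi^*D\Psi)^{-1}Se=D\Psi e+O(\|\nu\|\|e\|). \tag{10}$$

Along $\tilde e$, the coordinates move with velocity $e$ and $\|\nu\|^2$ has zero derivative. For $-1<h<H+1$, the lift of a velocity $(\dot h,\dot u)$ has norm $O(|\dot h|+2^h\|\dot u\|)$.

### 3) The function, and parts (a) and (b)

Let $\vartheta$ be smooth, with $\vartheta=0$ on $(-\infty,1]$, $\vartheta=1/8$ on $[2,\infty)$, and $0\le\vartheta'\le1/4$. Within distance $r_0$ of the surface, put

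$$\gamma=\|u\|^2-2\langle v,u\rangle+\vartheta(h),\qquad b=2^h\gamma,$$

$$V=H^4\|\nu\|^2+\operatorname{dist}(h,[0,H])^2+b_+^2,\qquad W_v=(H^6+H^2h)(1-V)_+^2 .$$

Elsewhere put $W_v=0$. If $V<1$, then $\|\nu\|<H^{-2}<r_0$, $\ -1<h<H+1$, and $\gamma<2$. It follows that $\|u\|<5$ and $\|w\|=O(H)$.

We have $\nabla b=(\ln2)\,b\nabla h+2^h\nabla\gamma$. For $-1<h<H+1$ and $\|u\|\le5$, the first two derivatives of $u$ are $O(2^{-h})$. In that range, $2^h\nabla\gamma$ is therefore $O(1)$, with $O(1)$ derivatives in both $w$ and $v$. So $b$ has bounded first and second derivatives wherever $b>0$ and $V<1$. The gradient $\nabla W_v$ is locally Lipschitz, has derivative $\mathrm{poly}(H)$ almost everywhere on $\{V<1\}$, and vanishes elsewhere. This proves (a).

For (b), fix $w$ in the same range; otherwise $W_v$ and $\nabla W_v$ vanish at $w$ for all $v$. They depend on $v$ only through $2^h\nabla\gamma$ and the scalars $(1-V)_+b_+^j$, $j=0,1,2$. These scalars are bounded, $O(1)$-Lipschitz functions of $b$. Replacing $v$ by $v'$ changes $b$ by $2^{h+1}|\langle v-v',u\rangle|$. This proves (b).

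### 4) Part (c)

Let $G=\frac12\|w\|^2-W_v$, and suppose that $\|\nabla G(w)\|\le H^{-3}$. We use two observations. Since $\|v\|\ge1/2$,

$$b>0\quad\Longrightarrow\quad\|u-v\|^2=\gamma+\|v\|^2-\vartheta>1/8. \tag{11}$$

Also, the surface is flat for $h<2$, and there $w=(h,u,\nu)$. In particular,

$$\|w\|\le H^{-2}/2\quad\Longrightarrow\quad V\le1/2. \tag{12}$$

If $W_v(w)=0$, then $\nabla G=w$, and (12) gives $\|\nabla G\|>H^{-2}/2$. So $V<1$, and

$$\nabla G=w-H^2(1-V)^2\nabla h+2(H^6+H^2h)(1-V)\nabla V. \tag{13}$$

All directions used below lie in $\mathcal W$, because $\|u\|<5$.

*Case 1: $1/2<V<1$.* We first show that $\|\nabla V\|\ge c$.

- If $H^4\|\nu\|^2\ge1/6$, the derivative of $V$ along $\nu/\|\nu\|$ is at least $1$.
- If $b_+^2\ge1/6$, then by (11) its derivative along the lift of $(0,2^{-h}(u-v))$ is at least $b/2$.
- Otherwise $\operatorname{dist}(h,[0,H])^2>1/6$. Its derivative along the lift of $(1,0)$ then has absolute value at least $2/\sqrt6-(\ln2)/3$.

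Now (13) gives $1-V=O(H^{-4})$, so the second term of (13) is $O(H^{-6})$.

If $h\ge1$, let $\tilde e$ be the lift of $(1,0)$. The derivative of $V$ along $\tilde e$ is nonnegative. By (10),

$$\langle w,\tilde e\rangle=\tfrac12\partial_h\|\Psi\|^2+O(1/H)\ge1-O(1/H).$$

Thus $\|\nabla G\|\ge c$, a contradiction.

If $h<1$, use the direction $w=(h,u,\nu)$. The first two terms of $V$ have nonnegative derivative along it. Where $b>0$, the derivative of $b$ is at least $(1+h\ln2)b\ge0$. By (12), $\|\nabla G\|\ge\|w\|-O(H^{-6})>H^{-3}$, again a contradiction.

*Case 2: $V\le1/2$ and $h\le H$.* Use the lift of $(1,2^{3-h}(v-u))$, which has norm $O(1)$. Where $b>0$, (11) bounds the derivative of $b$ along it:

$$(\ln2)\,b+2^h\vartheta'-16\|u-v\|^2\le\ln2+1-2<0 .$$

So the derivative of $V$ is nonpositive, and that of $G$ is at most $O(H)-H^2/4$. This is a contradiction.

We conclude that $V\le1/2$ and $h>H$. Then $y$ is within $H^{-2}$ of $\hat y=\Phi(2^Hu)$. Moreover $\gamma\le2^{-H}\le1/16$, which gives $\langle v,u\rangle\ge1/32$. Every $u'\in U$ in the support of $\hat y$ has $\|u'-u\|\le2\sqrt d\,2^{-H}\le1/500$. Hence $\langle v,u'\rangle\ge1/40$. ■

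## Appendix B: Proof of Lemma 2

(a) The function $(\lambda_j-1)_+^2$ is the squared distance to a convex set, so it is 2-smooth in $\rho$. The smoothness bound now follows from (2), $\|B_\omega\|\le1$ and $0\le a_\omega\le1$. The bounds at the origin follow from (2).

The terms containing $B_\omega$ have total size at most $\alpha\|\mathbf w\|\|\mathbf r\|\le\frac12\|\mathbf w\|^2+\frac\mu2\|\mathbf r\|^2$. The remaining terms contribute at least $-2K$ at the root, and at least $4K(\lambda_j-1)_+^2-2K\lambda_j^2\ge-4K$ at depth $j$. Hence $g\ge-6Kk$.

(b) Fix $\Theta$ and $\mathbf x$, and mark quantities computed from $\Theta$ by $\circ$. Write $g=\frac\mu2\|\mathbf r\|^2+\mathcal G(\rho,\mathbf w)$. Here $\mathcal G$ is $13K$-smooth with $\nabla\mathcal G(0)=0$, and $\partial_{r_\omega}g=\mu r_\omega+a_\omega\partial_{\rho_\omega}\mathcal G$. Put $X=1+\|\mathbf x\|$.

*Weights.* Summing over the terms that define $\operatorname{dev}(\omega)$,

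$$\mathbb E(a_\omega-a^\circ_\omega)^2\le\frac{49k\delta^2}{d\tau^2}+4(k+1)N^2\delta^2\le5N^{-5}.$$

Therefore $\mathbb E\|\rho-\rho^\circ\|^2\le5N^{-5}X^2$, and

$$\mathbb E\|\nabla\mathcal G(\rho,\mathbf w)-\nabla\mathcal G(\rho^\circ,\mathbf w)\|^2=O(K^2N^{-5}X^2).$$

The same bound holds for the vector with entries $(a_\omega-a_\omega^\circ)\,\partial_{\rho_\omega}\mathcal G^\circ(\rho^\circ,\mathbf w)$, whose second factors are deterministic. It remains to compare $\nabla\mathcal G$ and $\nabla\mathcal G^\circ$ at the fixed point $(\rho^\circ,\math\bf w)$.

*The terms $\Pi$.* Only nodes with $\rho^\circ_\omega>0$ contribute, and there $\|\theta(\omega)\|<3/2$. The event $\|v(\omega)\|>2$ has probability at most $4\delta^2$, and on it we use (2). Off this event we use Lemma 1(b) at $w_\omega/\rho_\omega^\circ$, together with $\mathbb E\,4^H\langle\zeta(\omega),u\rangle^2=O(1)$. The mean squared change in the gradient of the term is at most $\mathrm{poly}(H)\delta^2(\rho_\omega^\circ)^2$.

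*The terms $B_\omega$.* For each $u\in U$, the vector $\phi(\langle v(\omega),u\rangle/\tau)$ changes by $O(\delta^2/(d\tau^2))$ in mean square. Different pairs $(\omega,u)$ act on disjoint coordinates. So the gradient of these terms changes by $O(N^{-14}X^2)$ in mean square.

Altogether, $\mathbb E\|\nabla g-\nabla g^\circ\|^2\le\mathrm{poly}(H)N^{-5}X^2\le N^{-4}X^2$. Jensen's inequality finishes the proof. ■

## Appendix C: Proof of Lemma 3

All weights in this appendix are those of $\Theta$.

*Large models.* Apply Euler's identity to the 2-homogeneous terms of (3). Using (2) and $8(\lambda-1)_+\lambda-4\lambda^2\ge-4$, we get

$$\langle\nabla g^\circ(\mathbf x),\mathbf x\rangle\ge\|\mathbf w\|^2-2\alpha\|\mathbf w\|\|\mathbf r\|+\mu\|\mathbf r\|^2-4Kk-K^2\ge\tfrac\mu2\|\mathbf x\|^2-4Kk-K^2 .$$

The term $K^2$ accounts for $\Pi$ at the root. If $\|\mathbf x\|>N$, this gives $\|\nabla g^\circ\|\ge\mu\|\mathbf x\|/4$. Lemma 2(b) then gives $\|\nabla F_0\|>\varepsilon_0$. Hence $\|\mathbf x\|\le N$, and

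$$\|\nabla g^\circ(\mathbf x)\|\le\varepsilon_0+2/N\le\alpha/25. \tag{14}$$

*The last occupied level.* Suppose that the second condition in (4) fails. Nodes of positive weight are valid, so $\lambda_k<1/2$. The root is typical, so $\lambda_0=1$. Choose $j<k$ with $\lambda:=\lambda_j\ge1/2>\lambda_{j+1}$.

Let $\mathbf w'$ collect the vectors $w_\omega$ at depth $j$, and let $\mathbf r',\rho'$ collect the scalars at depth $j+1$. Apply (14) to the coordinates $\mathbf w'$, and to the negative coordinates of $\mathbf r'$. This gives

$$\|\mathbf w'\|\le\alpha/25+K\lambda+\alpha\|\rho'\|,\qquad\mu\|\mathbf r'_-\|\le\alpha/25+\alpha\|\mathbf w'\| .$$

Thus $\|\rho'\|\le\frac12+\|\mathbf r'_-\|\le1+12\|\mathbf w'\|$, and so $\|\rho'\|\le30K\lambda$.

For a node of depth $j$ with $\rho_\omega>0$, put $\bar w_\omega=w_\omega/\rho_\omega$. Apart from the term containing $B_\omega$, the gradient of $g^\circ$ in $w_\omega$ is $\rho_\omega(\bar w_\omega-\nabla W_{\theta(\omega)}(\bar w_\omega))$. Therefore

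$$\sum_\omega\rho_\omega^2\,\big\|\bar w_\omega-\nabla W_{\theta(\omega)}(\bar w_\omega)\big\|^2\le(\alpha/25+30\alpha K\lambda)^2\le(31\lambda H^{-4})^2 .$$

Call such a node *finished* if the norm in its summand is at most $H^{-3}$. Let $\hat\lambda^2$ be the sum of $\rho_\omega^2$ over finished nodes. Then $\hat\lambda^2\ge\lambda^2/2$, so $\hat\lambda\ge1/3$.

*A descent direction.* For a finished node, let $\hat y_\omega$ be the vector given by Lemma 1(c). On its support, $1/40\le\langle\theta(\omega),u\rangle\le10.5$. All labels $t$ within $2\tau$ of these values exist, so $B_\omega\hat y_\omega$ is a nonnegative unit vector.

Define a direction $\mathbf e\ge0$ in the coordinates $\mathbf r'$. It equals $\rho_\omega B_\omega\hat y_\omega$ on the typical children of each finished node $\omega$, and it is zero elsewhere. Then $\|\mathbf e\|\le\hat\lambda$.

A child in the support of $\mathbf e$ has $\operatorname{dev}\le\max\{\operatorname{dev}(\omega),2\}<j+3$, so its weight is one. We differentiate (3) along $\mathbf e$.

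- By regularity, the terms containing $B_\omega$ contribute at most $-\alpha(\frac12-H^{-2})\hat\lambda^2\le-\alpha\hat\lambda^2/4$.
- The terms $-\Pi-K\rho_+^2$ are nonincreasing in $\rho$, by (2).
- The term $(\lambda_{j+1}-1)_+^2$ has zero gradient.
- The term $\frac\mu2\|\mathbf r\|^2$ contributes at most $\mu\lambda_{j+1}\|\mathbf e\|\le\alpha\hat\lambda/24$.

The total is at most $-\alpha\hat\lambda/24$. Hence $\|\nabla g^\circ\|\ge\alpha/24$, which contradicts (14). ■

## Appendix D: Proof of Theorem 2

In each round, either the addressed CD or the server has $n=\max\{m,\lfloor s/R\rfloor\}\ge(Rm+s)/(3R)$ fresh samples. With $b=\lfloor\sqrt n\rfloor$,

$$Rb\ge\sqrt{R(Rm+s)/12}\ge32T .$$

Starting from the origin, the scheme takes $I=\lceil32T\rceil\le33T$ steps, at most $b$ in each round. It outputs one of $\mathbf x_0,\dots,\mathbf x_{I-1}$ uniformly at random.

*Aggregation.* At the first model $\mathbf x$ of a round, put $A=T\varepsilon+L\|\mathbf x\|$. Assumptions 1 and 3 give $\mathbb E\|\nabla f(\mathbf x,z)\|^2\le A^2$. The rule $q$ clips $\nabla f(\mathbf x,z_1)$ at norm $A/\sqrt\eta$ and divides by that level. After rescaling, the server has an estimate of $\nabla F(\mathbf x)$. Clipping and aggregation each cause an error of at most $A\sqrt\eta$, so the squared error is at most $8\eta(T^2\varepsilon^2+L^2\|\mathbf x\|^2)$.

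*Steps.* Starting from this estimate, the holder of the fresh samples iterates

$$\mathbf x_{i+1}=\mathbf x_i-\frac{\mathbf v_i}{2L},\qquad\mathbf v_{i+1}=\mathbf v_i+\frac1b\sum_z\big(\nabla f(\mathbf x_{i+1},z)-\nabla f(\mathbf x_i,z)\big),$$

with $b$ fresh samples in each sum.

*Analysis.* Let $\Sigma=\sum_i\mathbb E\|\mathbf x_{i+1}-\mathbf x_i\|^2$. Then $\mathbb E\|\mathbf x_i\|^2\le I\Sigma$ for all $i$. Within a round, the errors $\mathbf v_i-\nabla F(\mathbf x_i)$ form a martingale. Its increments have second moment at most $(L^2/b)\,\mathbb E\|\mathbf x_{i+1}-\mathbf x_i\|^2$. Since $8\eta I^2\le1$,

$$\sum_i\mathbb E\|\mathbf v_i-\nabla F(\mathbf x_i)\|^2\le8\eta I(T^2\varepsilon^2+L^2I\Sigma)+L^2\Sigma\le8\eta IT^2\varepsilon^2+2L^2\Sigma .$$

By Assumption 1, $F$ is $L$-smooth, which gives

$$\|\nabla F(\mathbf x_i)\|^2\le4L\big(F(\mathbf x_i)-F(\mathbf x_{i+1})\big)+\|\mathbf v_i-\nabla F(\mathbf x_i)\|^2-2L^2\|\mathbf x_{i+1}-\mathbf x_i\|^2 .$$

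Summing over $i$, we obtain

$$\mathbb E\|\nabla F(\hat{\mathbf x})\|^2\le4L\Delta/I+8\eta T^2\varepsilon^2\le\varepsilon^2/4 .$$

Markov's inequality finishes the proof. ■
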